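\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Mobility in Age-Based Gossip Networks:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the version age of $n$ nodes that are arranged in disjoint gossiping pairs. A source updates each position at rate $\lambda/n$, partners update each other at rate $\lambda$, and any two nodes exchange positions at rate $\lambda/f(n)$. For $f(n)=O(n)$, Srivastava and Ulukus stated that the version age of a node is $O(\min(f(n),\sqrt{n}))$. We show by a short counting argument that it is $\Theta(\log n)$ throughout this range. This proves and sharpens their bound when $f(n)=\Omega(\log n)$. It also shows that their bound is false otherwise, so the constant scaling they report does not occur. The proof follows a single version through the network and counts the pairs that hold it. It needs neither stochastic hybrid systems nor a recursion over sets of positions.
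\end{abstract}

\section{Introduction}
Vehicles and drones that coordinate over wireless links need recent information, and their links change as they move. A natural question is whether movement can make up for poor connectivity. Freshness is commonly measured by the age of information \cite{kaul}, or by the version age, which counts the source versions that a node is missing. \cite{yates} uses stochastic hybrid systems (SHS) to obtain a recursion for the version age in static gossip networks, and finds logarithmic scaling under full connectivity and linear scaling without gossip.

Srivastava and Ulukus \cite{su} extend this recursion to nodes that exchange positions. Their main scaling result concerns a network of $n/2$ disjoint pairs. The source generates versions at rate $\lambda_e$ and updates each position at rate $\lambda/n$, partners update each other at rate $\lambda$, and any two positions exchange their nodes at rate $\lambda/f(n)$. For $f(n)=O(n)$, \cite[Eq.~(82)]{su} states that the version age $v$ of a node satisfies
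\begin{align}\label{eq:claim}
v=O(\min(f(n),\sqrt{n})).
\end{align}
The derivation combines inequalities for three families of sets and then estimates a sum of products. \cite{hasan} uses \eqref{eq:claim} as a benchmark for a different mobility model. We know of no other proof or earlier correction of \eqref{eq:claim}.

Several works relate age to the spreading of one message. \cite{mm} reverses time to identify the age in a static network with a first passage time. Our formula \eqref{eq:age} is a forward counterpart of this identity, obtained by the accounting behind Little's law \cite{little}. \cite{janson} splits the spreading time on the complete graph according to the number of informed vertices, and we use the same splitting. \cite{smu} applies it to version age when the topology is fully connected for part of the time. \cite{maranzatto} gives a logarithmic lower bound for static graphs. The spreading process below is Richardson's model with stirring, studied on infinite graphs in \cite{mms}, with an external source added. The step specific to this paper is the count of nonempty pairs in Section~\ref{sec:pairs}.

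In this work, we prove that in the network of pairs, for every even $n$ and every $f(n)>0$,
\begin{align}\label{eq:main}
H_n-1\le\frac{\lambda}{\lambda_e}\,v\le 1+\left(1+\frac{f(n)}{n}\right)H_{n-1},
\end{align}
where $H_n=\sum_{k=1}^n 1/k$. Hence, $v=\Theta(\log n)$ whenever $f(n)=O(n)$. In particular, \eqref{eq:claim} cannot be proved as stated, because it is false for $f(n)=o(\log n)$. The bound \eqref{eq:main} implies \eqref{eq:claim} in every case where the latter is true, and replaces $\sqrt{n}$ by $\log n$. We also recover the $O(\log n)$ bound for the other example network of \cite{su}, as well as the general recursion for sets of finite age. No result of \cite{su} is used.

\section{System Model}
We use the model of \cite{su}. There is one node in each position of $\mathcal{N}=\{1,\ldots,n\}$. The following events occur as independent Poisson processes.
\begin{itemize}
\item The source generates a new version at rate $\lambda_e$.
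\item The source sends its current version to position $j$ at rate $\lambda_{0j}$, where $\sum_j\lambda_{0j}=\lambda$.
\item Position $i$ sends its version to position $j$ at rate $\lambda_{ij}$, and $j$ keeps the newer of the two versions.
\item The nodes in positions $i$ and $j$ exchange places at rate $\lambda^m_{ij}=\lambda^m_{ji}$, carrying their versions with them.
\end{itemize}
The constants $\lambda_e,\lambda>0$ do not depend on $n$.

Let $N_0(t)$ and $N_i(t)$ be the version numbers at the source and at position $i$, all zero at $t=0$. The version age of position $i$ is $X_i(t)=N_0(t)-N_i(t)$. For nonempty $S\subseteq\mathcal{N}$, we write $X_S(t)=\min_{i\in S}X_i(t)$, $v_S(t)=\E[X_S(t)]$ and $v_S=\lim_{t\to\infty}v_S(t)$. The average version age is $v=\frac1n\sum_i v_{\{i\}}$. Exchanges only permute the ages, so $v$ is also the average over nodes.

We use one standard fact, a form of Dynkin's formula (see, e.g., \cite{bremaud}). In a finite continuous-time Markov chain, the expected number of transitions of a given kind equals the expected time integral of their total rate. We call this the \emph{rate formula}.

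\section{Single-Version Characterization of the Network}\label{sec:char}
In this section, we express the version age through the spread of one version. Fix a version, and call a position \emph{informed} if it holds this version or a later one. Let $I(s)$ be the informed set $s$ time units after the version is generated. Then $I(0)=\emptyset$, and $I$ is a Markov chain with three rules. A source transmission to $j$ informs $j$. A transmission from an informed position to $j$ informs $j$. An exchange swaps the status of two positions. These rules do not involve the generation times, so $I$ has the same law for every version, even conditionally on those times.

The age $X_S(t)$ counts the versions generated in $(0,t]$ for which no position of $S$ is informed at time $t$. A version generated at time $t-s$ is counted with probability $\Prob(I(s)\cap S=\emptyset)$, and versions are generated at rate $\lambda_e$. Hence,
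\begin{align}\label{eq:age}
v_S(t)=\lambda_e\int_0^t\Prob(I(s)\cap S=\emptyset)\,ds.
\end{align}
In particular, the limit $v_S$ exists in $[0,\infty]$.

Now suppose that every $\lambda_{0j}$ is positive, as it is in both networks below. The count $K(s)=|I(s)|$ never decreases and passes through each of $0,1,\ldots,n$. For $k<n$, it stays at $k$ for a time with finite mean $t_k$, and $t_0=1/\lambda$. Averaging \eqref{eq:age} over singletons and letting $t\to\infty$ gives
\begin{align}\label{eq:sum}
v=\frac{\lambda_e}{\lambda}\sum_{k=0}^{n-1}x_k,\qquad x_k=\lambda\left(1-\frac kn\right)t_k,
\end{align}
with $x_0=1$. Let $r(s)$ be the rate at which $K$ increases from the state $I(s)$. Each level $k<n$ is left exactly once, so the rate formula gives
\begin{align}\label{eq:once}
\E\int_0^\infty r(s)\one\{K(s)=k\}\,ds=1.
\end{align}

A lower bound follows at once. If each position gossips at total rate at most $\lambda$, then $r\le\lambda(K+1)$, since exchanges inform no additional node. By \eqref{eq:once}, $\lambda t_k\ge 1/(k+1)$, and so $x_k\ge\frac1{k+1}-\frac1n$. Summing in \eqref{eq:sum} proves the following.

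\begin{proposition}\label{prop:lower}
If $\lambda_{0i}>0$ and $\sum_j\lambda_{ij}\le\lambda$ for all $i$, then $v\ge\frac{\lambda_e}{\lambda}(H_n-1)$, whatever the exchange rates.
\end{proposition}

\section{A Fully Connected Network and One Isolated Position}
In this section, we treat the network of \cite[Sec.~V]{su}; the main result does not depend on it. Let $n\ge3$. Positions $1,\ldots,n-1$ form a clique, with gossip rate $\lambda/(n-2)$ on each directed link and source rate $\lambda/(2(n-1))$ per position. Position $n$ does not gossip and has source rate $\lambda/2$.

Suppose $K=k$, where $1\le k\le n-1$. If position $n$ is informed, then
\begin{align}
\frac r\lambda=\frac{(k-1)(n-k)}{n-2}+\frac{n-k}{2(n-1)}\ge\frac{(k-\frac12)(n-k)}{n}.
\end{align}
If it is not, then
\begin{align}
\frac r\lambda\ge\frac{k(n-k-1)}{n-2}+\frac12\ge\frac{k(n-k-\frac12)}{n}.
\end{align}
In both cases, $r\ge\lambda k(n-k)/(2n)$. Hence, \eqref{eq:once} gives $x_k\le2/k$, and \eqref{eq:sum} gives the following.

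\begin{proposition}
In this network, $v\le\frac{\lambda_e}{\lambda}(1+2H_{n-1})$, whatever the exchange rates.
\end{proposition}

In \cite{su}, position $n$ exchanges with each clique position at rate $\lambda$. The clique positions then share one age, which is at most $\frac{n}{n-1}v\le2\frac{\lambda_e}{\lambda}\ln n+O(1)$. This implies \cite[Eq.~(52)]{su}, where the leading constant is $5/2$.

\section{Disjoint Pairs with Full Mobility}\label{sec:pairs}
In this section, we prove \eqref{eq:main}. Let $n$ be even, and split the positions into $n/2$ pairs. We set $\lambda_{ij}=\lambda$ for partners and $\lambda_{ij}=0$ otherwise. Further, $\lambda_{0j}=\lambda/n$ for all $j$, and $\lambda^m_{ij}=\lambda_m=\lambda/f(n)$ for all $i\ne j$. By symmetry, every position and every node has version age $v$.

Call a pair \emph{full}, \emph{mixed} or \emph{empty} if it has two, one or no informed positions. Let $B$ be the number of mixed pairs, and let $A$ be the number of nonempty pairs. The idea is that exchanges push $A$ upward unless many pairs are mixed, while $A$ can never exceed $K$.

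First, we consider gossip. Each mixed pair informs a new position at rate $\lambda$, so $r\ge\lambda B$. By \eqref{eq:once}, for $k<n$,
\begin{align}\label{eq:b}
b_k:=\E\int_0^\infty B(s)\one\{K(s)=k\}\,ds\le\frac1\lambda.
\end{align}

Next, we consider exchanges. The full pairs contain $K-B$ positions, and the empty pairs contain $n-K-B$. An exchange between these two groups raises $A$ by one. An exchange between the informed position of one mixed pair and the uninformed position of another lowers $A$ by one. No other exchange changes $A$. Hence, exchanges raise $A$ at the net rate
\begin{align}
&\lambda_m\bigl[(K-B)(n-K-B)-B(B-1)\bigr]\notag\\
&\qquad=\lambda_m\bigl[K(n-K)-(n-1)B\bigr].\label{eq:drift}
\end{align}

Now fix $1\le\ell\le n-1$, and consider the period during which $1\le K\le\ell$. It begins with $A=1$ and ends with $A\le K=\ell+1$. Transmissions never lower $A$, so the exchanges in this period raise $A$ by a net amount of at most $\ell$. Taking expectations with the rate formula and \eqref{eq:drift},
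\begin{align}
\lambda_m\sum_{k=1}^{\ell}\bigl[k(n-k)t_k-(n-1)b_k\bigr]\le\ell.
\end{align}
We multiply by $\lambda/(n\lambda_m)=f(n)/n$ and use \eqref{eq:b} to obtain
\begin{align}\label{eq:key}
y_\ell:=\sum_{k=1}^{\ell}kx_k\le c\,\ell,\qquad c=1+\frac{f(n)}{n}.
\end{align}
Finally, summation by parts gives
\begin{align}
\sum_{k=1}^{n-1}x_k=\frac{y_{n-1}}{n-1}+\sum_{\ell=1}^{n-2}\frac{y_\ell}{\ell(\ell+1)}\le cH_{n-1}.
\end{align}
Together with \eqref{eq:sum} and Proposition~\ref{prop:lower}, this proves the main result.

\begin{theorem}\label{thm:main}
In the network of disjoint pairs with full mobility, for every even $n\ge2$ and every $f(n)>0$, the version age of each node satisfies
\begin{align*}
\frac{\lambda_e}{\lambda}(H_n-1)\le v\le\frac{\lambda_e}{\lambda}\left[1+\left(1+\frac{f(n)}{n}\right)H_{n-1}\right].
\end{align*}
In particular, $v=\Theta(\log n)$ if $f(n)=O(n)$, and $v=(1+o(1))\frac{\lambda_e}{\lambda}\ln n$ if $f(n)=o(n)$.
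\end{theorem}

\section{Discussion}

\begin{remark}
Let $f(n)=O(n)$, as in \cite{su}. By Theorem~\ref{thm:main}, \eqref{eq:claim} holds if and only if $f(n)=\Omega(\log n)$. No exchange rate gives bounded version age. On the other hand, a constant total exchange rate per node, i.e., $f(n)=\Theta(n)$, already gives the scaling of a fully connected network. Logarithmic scaling for $f(n)=O(n)$ was inferred from simulations in \cite[Sec.~VIII]{su}, and Theorem~\ref{thm:main} proves it. We do not claim that the upper bound is tight when $f(n)/n\to\infty$.
\end{remark}

\begin{remark}
The $O(f(n))$ term in \eqref{eq:claim} can be traced to a lost transition. In \cite[Eq.~(55)]{su}, an exchange joins two single positions into a pair at rate $2\lambda_m$. In the passage to Eqs.~(57)--(59) there, this rate is kept in the denominator, but its term in the numerator is dropped. Such an exchange is thereby treated as if it reset the age to zero. This produces the term $1/f(n)$ in the last factor of Eq.~(61), on which both the constant bound and the $O(f(n))$ bound rest.
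\end{remark}

\begin{remark}
The general recursion \cite[Eq.~(6)]{su} was not needed above. For completeness, we derive it for arbitrary rates, by the computation of \cite{yates,su} combined with \eqref{eq:age}. A new version raises $X_S$ by one, and a source transmission into $S$, which has rate $\lambda_0(S)=\sum_{j\in S}\lambda_{0j}$, resets it to zero. Gossip from $i\notin S$ into $S$, which has rate $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$, replaces it by $X_{S\cup\{i\}}$. An exchange of $i\in S$ with $j\notin S$ replaces it by $X_{S(i,j)}$, where $S(i,j)=(S\setminus\{i\})\cup\{j\}$. Nothing else changes $X_S$. Since all ages are bounded by $N_0(t)$, we may take expectations to get
\begin{align}
v_S'(t)={}&\lambda_e-R_Sv_S(t)+\sum_{i\notin S}\lambda_i(S)v_{S\cup\{i\}}(t)\notag\\
&+\sum_{i\in S,\,j\notin S}\lambda^m_{ij}v_{S(i,j)}(t),
\end{align}
where $R_S=\lambda_0(S)+\sum_{i\notin S}\lambda_i(S)+\sum_{i\in S,\,j\notin S}\lambda^m_{ij}$ and terms with rate zero are omitted. Suppose $v_S<\infty$. By \eqref{eq:age}, the right side has a limit in $(-\infty,\infty]$. This limit is zero because $v_S(t)$ converges. Hence,
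\begin{align}
R_Sv_S=\lambda_e+\sum_{i\notin S}\lambda_i(S)v_{S\cup\{i\}}+\!\!\sum_{i\in S,\,j\notin S}\!\!\lambda^m_{ij}v_{S(i,j)},
\end{align}
which is the recursion of \cite{su}.
\end{remark}

\end{document}
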